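# Computational Measurement Bounds for Signal Recovery With Multiple Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing measurement bounds for compressed sensing with multiple side information concern particular convex programs, and the strongest use weights computed from the unknown signal. This paper bounds the number of Gaussian measurements needed by *every* efficient decoder. Suppose the side information gives each of $n$ coordinates a log-concave law on integer candidates, with total discrete Fisher information $V$. Weighted $n$-$\ell_1$ minimization, with explicit weights that do not depend on the signal, then succeeds with $n-\Omega(V)$ measurements. Under worst-case lattice hardness, no polynomial-time decoder that tolerates inverse-polynomial noise saves $n^{\varepsilon}(V+1)$ measurements. The reduction also reaches the proportional regime, in which the alphabet, the sampling rate and the signal-to-noise ratio are fixed. There, if learning with errors is hard for sparse secrets, no decoder that runs in time $n^C$ and is as reliable and robust as $n$-$\ell_1$ minimization improves the saving by more than a factor polylogarithmic in $n/V$. For $J$ arbitrary side information signals the worst-case saving is of order $n/J^2$, up to the same factors.

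## I. Introduction

Compressed sensing (CS) recovers a structured vector from fewer linear measurements than it has coordinates [1], [2]. For Gaussian measurements and a given convex regularizer, the number required is known precisely [3], [4]. A decoder often also holds signals correlated with the target. Modified-CS [5], weighted $\ell_1$ minimization [6], [7] and $\ell_1$-$\ell_1$ minimization [8] each build such side information into the regularizer.

Luong, Seiler, Kaup, Forchhammer and Deligiannis [9] treated $J$ side information signals at once, through weighted $n$-$\ell_1$ minimization. Their bound is of order $p\log(n/p)$, where $p$ counts the coordinates at which the signal differs from zero and from every side information signal. The weights in that bound are functions of the signal, and single out the correct candidate at each coordinate. Their RAMSI algorithm estimates these weights, but is not proved to find them. Related convex programs are used for finite-valued signals [10], [11].

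Lower bounds are known mainly for restricted algorithms. They cover symmetric convex penalties [12], a bounded number of first-order iterations [13], and statistical queries in a regression problem with discrete Gaussian errors [14].

Bounds against all efficient algorithms need a hardness assumption, such as learning with errors (LWE) [15]. The entropy method of [16] handles constant alphabets with $O(n/\log n)$ modular equations. Continuous LWE [17], [18] was applied in [19] to Gaussian sparse regression, in a regime where the signal is not identifiable. A reduction from lattice problems to decoding with Gaussian channel matrices was proposed in [20], and gaps in it are documented in [21]. In the other direction, lattice reduction recovers an integer vector from one Gaussian measurement when the noise is exponentially small [22]. A lower bound for integer signals must therefore allow some noise.

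### A. Motivation

The two questions raised in [9] take the following form once oracle weights are excluded and the decoder is unrestricted.

- Which efficient strategy makes the best use of multiple side information?
- How many measurements does that strategy need, and which property of the side information determines the number?

### B. Contributions

For log-concave models on the integers, we answer both questions up to a small factor in the number of measurements saved. The saving is governed by the discrete Fisher information, and is attained by weighted $n$-$\ell_1$ minimization with explicit weights (Theorem III.2 and Corollary IV.3).

The main result is the converse, Theorem IV.1. It is a reduction from LWE that holds for *every* product law on a bounded range of integers. It borrows the Gaussian lifting of residues from [18] and the completion of a covariance by a perturbation from [23]. It has two new ingredients.

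The first writes any law on the integers as a mixture of nearly Gaussian laws, at a cost measured by its second differences. This makes the bound specific to the given side information.

The second shows that many slightly non-Gaussian vectors can be hidden in a random subspace. Making the lifted samples statistically Gaussian would force the alphabet to grow with $n$. Hiding them in the null space of the measurement matrix permits a fixed alphabet.

### C. Outline

Section II recalls the necessary background. Section III states the problem and gives the weights. Section IV contains the lower bounds and compares them with [9]. Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. Background

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants unless quantified otherwise.

### A. Weighted $n$-$\ell_1$ Minimization

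Given $z_0,\dots,z_J\in\mathbb R^n$, the regularizer of [9] is

$$g(v)=\sum_{i=1}^n\sum_{j=0}^J w_{ji}|v_i-z_{ji}|,\qquad w_{ji}\ge0,\quad \sum_j w_{ji}=1. \tag{1}$$

Call coordinate $i$ *uncovered* if $x_i\notin\{z_{0i},\dots,z_{Ji}\}$. In [9], $z_0=0$ and $w_{ji}\propto(|x_i-z_{ji}|+\epsilon)^{-1}$. With $p$ uncovered coordinates, the simplest form of the sufficient condition derived there is

$$m\ge 2p\log(n/p)+\tfrac75p+1. \tag{2}$$

### B. Learning With Errors

An LWE sample with secret $s\in\mathbb Z^N$ and noise level $\beta$ is a pair

$$(\alpha,\ \langle\alpha,s\rangle+e \bmod 1),\qquad \alpha\sim\mathrm{Unif}[0,1)^N,\quad e\sim\mathcal N(0,\beta^2).$$

An algorithm *solves* $\mathrm{LWE}(N,k,\beta)$ if, for every $s$ with $\|s\|^2=k$, it finds $s$ from independent samples with probability at least $1/3$. As in [17], [18], real inputs are understood to carry polynomially many bits, and reductions are described in exact arithmetic.

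**Assumption II.1 (Standard LWE).** For no constant $\kappa$ does a polynomial-time algorithm solve $\mathrm{LWE}(N,k,N^{-\kappa})$ for all $k\le N^3$.

This follows from the usual assumption with polynomial modulus $q$. In the normal form of that problem [24], the secret and the errors have entries at most $N$ in magnitude with overwhelming probability. Map a sample $(a,b)$ to $((a+U)/q,\ b/q+e')$, with $U$ uniform on $[0,1)^N$ and $e'\sim\mathcal N(0,\beta^2)$. The result is within total variation distance $O(N^2/(q\beta))$ of a sample as above. One can take $q$ to be a large polynomial and try every $k$. By [15], Assumption II.1 therefore holds unless a polynomial-time quantum algorithm approximates the worst-case lattice problems GapSVP and SIVP within some polynomial factor.

**Assumption II.2 (Sparse secrets).** For every $C$ there is an integer $k$ such that, for every fixed $\beta>0$, $\mathrm{LWE}(N,k,\beta)$ cannot be solved in time $O(N^C)$.

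This is the analogue of the hardness of learning sparse parities with noise, for which the known algorithms take time $N^{\Omega(k)}$ [25]. Standard LWE reduces to sparse secrets when $k$ grows with $N$ [18]. We know of no such reduction for constant $k$.

### C. Gaussian Matrices

Let $G$ be an $n\times d$ standard Gaussian matrix with $d\le n$, and let $T$ be a fixed matrix. Each of

$$\|TG\|\le\|T\|_F+(\sqrt d+t)\|T\|,\qquad \sigma_{\min}(G)\ge\sqrt n-\sqrt d-t \tag{3}$$

holds with probability at least $1-e^{-t^2/2}$ [26]. Moreover, by [27],

$$\Pr\{\sigma_{\min}(G)\le t(\sqrt n-\sqrt{d-1})\}\le(Ct)^{n-d+1}+e^{-cn}. \tag{4}$$

## III. Recovery With Multiple Side Information

### A. Problem Statement

The decoder observes $\Phi$ and

$$y=\Phi x+\eta\xi,$$

where $\Phi\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/n)$ entries, $\xi\sim\mathcal N(0,I_m)$, and $x,\Phi,\xi$ are independent.

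A *side information model* is a list of laws $\pi_1,\dots,\pi_n$ on $\mathbb Z$, each supported in $[-n,n]$ and known to the decoder. The candidates $z_{0i},\dots,z_{Ji}$ enumerate the support of $\pi_i$, and $\pi_i$ says how likely each is to be correct. Quantized samples and histogram counts are typical integer-valued signals.

A random signal is *$p$-admissible* if it can be coupled with $x^\circ\sim\pi_1\otimes\dots\otimes\pi_n$ so that the two differ in at most $p$ coordinates. An *$(m,p,\eta,E)$-decoder* for the model is an algorithm whose output satisfies

$$\Pr\{\|\widehat x-x\|^2>n\}\le e^{-E} \tag{5}$$

for every $p$-admissible $x$. It thus needs a root-mean-square error of only one quantization step. The weakest case is $p=0$, $E=1$.

A decoder is *universal* if it is given only $z_0,\dots,z_J$, which may be arbitrary real vectors, and satisfies (5) for every $x$ with at most $p$ uncovered coordinates.

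Two quantities describe a law $\pi$:

$$I(\pi)=\sum_z\frac{(\pi(z)-\pi(z+1))^2}{\pi(z)+\pi(z+1)},\qquad D(\pi)=\sum_z|\pi(z+1)-2\pi(z)+\pi(z-1)|,$$

with $0/0=0$. The first is a discrete Fisher information, and we put $V=\sum_iI(\pi_i)$. A law is *log-concave* if its support is an interval and $\pi(z)^2\ge\pi(z-1)\pi(z+1)$ for all $z$.

### B. The Proposed Weights

Consider the convex program

$$\widehat x\in\arg\min\{g(v):\ \|\Phi v-y\|\le3\eta\sqrt n\}. \tag{6}$$

For a fixed signal and fixed weights, define

$$a_i=\sum_jw_{ji}\,\mathrm{sign}(x_i-z_{ji}),\qquad c_i=\sum_{j:\,z_{ji}=x_i}w_{ji},\qquad \Gamma=\frac{(\sum_ic_i)^2}{\sum_i(a_i^2+c_i^2)}.$$

**Proposition III.1.** Let $m=n-d$ with $1\le d\le\Gamma/100$. With probability at least $1-Ce^{-cd}$, every solution of (6) satisfies $\|\widehat x-x\|\le C(n/d)^{3/2}\eta\sqrt n$.

For log-concave $\pi_i$, give the candidate $z$ the weight

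$$w_i(z)=\frac{t_i(z)-t_i(z-1)}2,\qquad t_i(z)=\frac{\pi_i(z)-\pi_i(z+1)}{\pi_i(z)+\pi_i(z+1)}. \tag{7}$$

Log-concavity makes $t_i$ nondecreasing from $-1$ to $1$, so these weights satisfy (1).

**Theorem III.2 (Achievable saving).** Suppose that all $\pi_i$ are log-concave, $V\ge1/c$, $p\le V/10$ and $\eta\le c(V/n)^{3/2}$. Then (6) with the weights (7) is an $(m,p,\eta,cV)$-decoder for

$$m=n-\lfloor V/800\rfloor.$$

When $\eta=0$, it recovers $x$ exactly with probability at least $1-e^{-cV}$.

*Proof.* Both statements are proved in Appendix A.

## IV. Measurement Bounds for Efficient Decoders

### A. Derived Measurement Bound

The following theorem uses no hardness assumption and no log-concavity.

**Theorem IV.1 (Reduction from LWE).** There is an absolute constant $C_0$ such that the following holds for all large $n$. Take any side information model and any number $D\ge\sum_iD(\pi_i)$. Let $E\ge1$ and $0<\eta\le1$, and let $k$ and $N\le n^{0.1}$ be positive integers. Put

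$$E_0=\min\{E,\ p+1,\ D+1\},\qquad \Lambda=\log(ekn/E_0),$$

and suppose that

$$1\le m\le n-C_0\big(k\Lambda^4(D+1)+N\big). \tag{8}$$

Then $\mathrm{LWE}(N,k,\eta/6)$ can be solved with $n$ samples, one call to any $(m,p,\eta,E)$-decoder for the model, and $n^{O(1)}$ further operations.

*Proof.* See Appendix B.

When $E$, $p$ and $D$ are proportional to $n$, the factor $k\Lambda^4$ does not depend on $n$. This gives part (b) below.

**Corollary IV.2 (Computational lower bounds).**

(a) Under Assumption II.1, fix $\varepsilon,\kappa>0$ and a polynomial-time computable sequence of models. There is no polynomial-time $(m,0,n^{-\kappa},1)$-decoder with

$$m\le n-n^\varepsilon\Big(1+\sum_iD(\pi_i)\Big).$$

(b) Under Assumption II.2, for every $C$ there is $\lambda$ with the following property. Let all $\pi_i$ equal a fixed finitely supported law $\pi$. Fix $\Delta\ge D(\pi)$, $0<\varepsilon\le\min\{\Delta,1\}$ and $0<\eta\le1$. There is no $(m,\lfloor\varepsilon n\rfloor,\eta,\varepsilon n)$-decoder running in time $O(n^C)$ with

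$$m/n\le1-\lambda\Delta\log^4(e/\varepsilon).$$

**Corollary IV.3 (Near-optimality of $n$-$\ell_1$ minimization).** Every log-concave law satisfies $D(\pi)\le8I(\pi)$. For log-concave models, where the weights (7) save $\lfloor V/800\rfloor$ measurements, it follows that:

(a) in the setting of Corollary IV.2(a), no decoder saves $n^\varepsilon(V+1)$ measurements;

(b) in the setting of Corollary IV.2(b), no decoder with the reliability and outlier tolerance of Theorem III.2 saves $\lambda'V\log^4(4n/V)$ measurements, where $\lambda'$ depends only on $C$.

*Proof.* Both corollaries are proved in Appendix C.

### B. Further Analysis and Comparison With Known Bounds

We return to the deterministic setting of [9].

**Corollary IV.4 (Arbitrary side information).** Let $1\le J\le c\sqrt n$.

(a) Program (6) with equal weights is a universal $(m,\lfloor n/2\rfloor,cJ^{-3},cn/J^2)$-decoder for $m=n-\lfloor n/(400(J+1)^2)\rfloor$.

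(b) Under Assumption II.1, for fixed $\varepsilon,\kappa>0$, no universal polynomial-time $(m,0,n^{-\kappa},1)$-decoder has $m\le n-n^{1+\varepsilon}/J^2$.

(c) Under Assumption II.2, for fixed $J$, the conclusion of Corollary IV.2(b) holds for universal decoders with $\Delta=16/J^2$.

These barriers are purely computational.

**Proposition IV.5.** Let $2p+2\le m\le n$ and $\eta\le\frac{m}{600n}(2e(J+1))^{-2n/m}$. Exhaustive search gives a universal $(m,p,\eta,n/2)$-decoder.

*Proof.* Both statements are proved in Appendix C.

For example, take $p=n/1000$. Condition (2) asks for about $0.016n$ measurements, whatever $J$ is, and the failure probability at any larger rate is exponentially small [3]. Exhaustive search needs about $0.002n$ measurements and tolerates a small constant noise level.

Now fix any $C$. Under Assumption II.2 there is a constant $J$ for which no universal decoder running in time $O(n^C)$ has that reliability at $m=0.99n$, however small the constant noise level. The gain in (2) thus comes from the oracle weights, and no efficient reweighting rule reproduces it robustly for all side information.

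## V. Examples

The table lists the weights (7) for three log-concave laws. In each case $nI(\pi)$ is the optimal saving, up to the factors in Corollary IV.3.

| Law of a coordinate | Weights (7) | $I(\pi)$ |
|---|---|---|
| Uniform on $J+1$ consecutive values | $1/2$ on each extreme candidate | $2/(J+1)$ |
| Binomial$(J,1/2)$ | All equal | $2/(J+1)$ |
| Discrete Laplace of scale $\sigma\ge2$, truncated at radius at least $\sigma\log\sigma$ | $\tanh\frac1{2\sigma}$ on the center, the rest on the two extremes | $\Theta(\sigma^{-2})$ |

## VI. Conclusion

For log-concave integer models, the number of Gaussian measurements that side information saves an efficient decoder is governed by its Fisher information. Weighted $n$-$\ell_1$ minimization with fixed weights attains this saving up to the stated factors.

The lower bounds are conditional, and they require Gaussian matrices and nonzero noise. They say nothing when the laws are very rough, as they are for $J\le3$. The fixed-alphabet bound uses Assumption II.2, and applies to decoders that have exponentially small failure probability and tolerate a small fraction of outliers. Removing these restrictions, and closing the logarithmic gap, remain open.

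## Appendix A: Proofs of Proposition III.1 and Theorem III.2

*Proof of Proposition III.1.* The subdifferential of $g$ at $x$ is $\prod_i[a_i-c_i,a_i+c_i]$. Hence

$$g(x+h)-g(x)\ge F(h):=\sum_i(c_i|h_i|+a_ih_i).$$

Put $M^2=\sum_i(a_i^2+c_i^2)$. Then $\sum_ic_i=M\sqrt\Gamma$, and $F$ is $\sqrt2M$-Lipschitz.

We may realize $\ker\Phi$ as the column space of an $n\times d$ standard Gaussian matrix $G$. Symmetrization and the contraction principle [28] give

$$\mathbb E\min_{\|u\|=1}F(Gu)\ge\sqrt{2/\pi}\,M\sqrt\Gamma-\Big(2\sqrt{\textstyle\sum_ic_i^2}+\sqrt{\textstyle\sum_ia_i^2}\Big)\sqrt d\ge0.57M\sqrt\Gamma.$$

By Gaussian concentration, the minimum is at least $M\sqrt\Gamma/4$ except with probability $e^{-\Gamma/40}$. By (3) and (4), except with probability $Ce^{-cd}$, we also have $\|G\|\le3\sqrt n$, $\|\xi\|\le3\sqrt n$ and $\sigma_{\min}(\Phi)\ge cd/n$.

On these events $x$ is feasible, so $h=\widehat x-x$ satisfies $F(h)\le0$. Write $h=h_0+h_1$ with $h_0\in\ker\Phi$ and $h_1\perp\ker\Phi$. Then

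$$\|h_1\|\le\frac{6\eta\sqrt n}{cd/n},\qquad \frac{M\sqrt\Gamma}{12\sqrt n}\|h_0\|\le F(h_0)\le\sqrt2M\|h_1\|.$$

Since $\Gamma\ge d$, the claim follows. ∎

*Proof of Theorem III.2.* If $x_i=z$ lies in the support of $\pi_i$, then $c_i=(t_i(z)-t_i(z-1))/2$ and $a_i=(t_i(z)+t_i(z-1))/2$. For $x_i\sim\pi_i$, summation by parts gives

$$\mathbb Ec_i=\tfrac12\sum_zt_i(z)\big(\pi_i(z)-\pi_i(z+1)\big)=\tfrac12I(\pi_i),$$

$$\mathbb E(a_i^2+c_i^2)=\tfrac12\sum_zt_i(z)^2\big(\pi_i(z)+\pi_i(z+1)\big)=\tfrac12I(\pi_i).$$

Both variables lie in $[0,1]$ for every value of $x_i$. By Chernoff's bound, $x^\circ$ satisfies $\sum c_i\ge0.4V$ and $M^2\le0.6V$ except with probability $2e^{-cV}$. Changing $p\le V/10$ coordinates leaves $\sum c_i\ge0.3V$ and $M^2\le0.7V$, so $\Gamma\ge V/8$. Apply Proposition III.1 with $d=\lfloor V/800\rfloor$, and decrease $c$. ∎

## Appendix B: Proof of Theorem IV.1

We first establish the decomposition lemma and the hiding lemma.

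**Lemma B.1 (Decomposition).** Let $\varrho_0,L$ be positive integers and $\varrho_l=2^l\varrho_0$. For $0\le l<L$, let $\psi_l$ be a symmetric law on the integers in $[-\varrho_l,\varrho_l]$, and let $\psi_{-1}$ be the point mass at $0$. For every finitely supported law $\pi$ on $\mathbb Z$ there is a random pair $(\mu,\ell)\in\mathbb Z\times\{0,\dots,L\}$ with the following properties. If $Y\sim\psi_{\ell-1}$ given $(\mu,\ell)$, then $\mu+Y\sim\pi$. Moreover,

$$\mathbb E4^{-\ell}\le3L(L+1)\varrho_0^2D(\pi)+4^{-L}.$$

*Proof.* Define

$$M_l(z)=\sum_{|j-z|\le\varrho_l}|\pi(j+1)-2\pi(j)+\pi(j-1)|,\qquad f_l=\big(\pi-\tfrac12l\varrho_lM_l\big)_+.$$

We claim that, for integers $|u|\le\varrho_l$,

$$f_{l+1}(z+u)+f_{l+1}(z-u)\le2f_l(z). \tag{9}$$

Summing second differences gives $\pi(z+u)+\pi(z-u)\le2\pi(z)+\varrho_lM_l(z)$. Also, $M_{l+1}(z\pm u)\ge M_l(z)$. If the left side of (9) is positive, one of its terms is not affected by the positive part, and the other is at most the corresponding value of $\pi$. The left side is then at most

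$$2\pi(z)+\varrho_lM_l(z)-(l+1)\varrho_lM_l(z)\le2f_l(z).$$

This proves (9).

Averaging (9) over $u\sim\psi_l$ shows that $q_l:=f_l-\psi_l*f_{l+1}\ge0$ for $l<L$. Put $q_L=f_L$. Since $f_0=\pi$, telescoping yields

$$\pi=\sum_{l=0}^L\psi_0*\dots*\psi_{l-1}*q_l.$$

Choose $\ell=l$ with probability $\|q_l\|_1$. Draw a point from the normalized $q_l$, and add independent draws from $\psi_0,\dots,\psi_{l-2}$ to obtain $\mu$. Then $\mu+Y\sim\pi$.

Finally, $\Pr\{\ell<l\}=1-\|f_l\|_1\le\frac32l\varrho_l^2D(\pi)$. Insert this into $\mathbb E4^{-\ell}\le4^{-L}+\sum_{l<L}4^{-l}\Pr\{\ell<l+1\}$. ∎

Let $\varphi$ denote the standard normal density.

**Lemma B.2 (Hiding).** Let $U\subset\mathbb R^n$ be a subspace of dimension $N\le2n^{0.1}$, and let $n^{0.95}\le d\le n/2$. Let $a\in\mathbb R^n$ have i.i.d. entries with density $(1+f)\varphi$, where $f$ is even and $|f|\le\epsilon\le c(d/n)^3$. Let $K$ be a uniformly random $d$-dimensional subspace containing $U$ and $a$. Then $K$ is within total variation distance $O(n^{-0.17})$ of a uniformly random $d$-dimensional subspace containing $U$.

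*Proof.* We bound the $\chi^2$-divergence by the second moment method. Put $\delta=d/n$, and let $P$ be the projection onto $U^\perp$. Let $a'$ be an independent copy of $a$, and set

$$\theta=\frac{Pa'}{\|Pa'\|},\qquad \rho=\frac{\langle a,\theta\rangle}{\|Pa\|},\qquad Z=(1-\rho^2)^{-(n-d)/2}.$$

The likelihood ratio of $K$ is the average, over the unit sphere of $K\cap U^\perp$, of the density of $Pa/\|Pa\|$ relative to the uniform law. The inner product of two independent uniform unit vectors in $\mathbb R^j$ has density $b_j(1-\rho^2)^{(j-3)/2}$, where $b_j=\sqrt{j/2\pi}\,(1+O(1/j))$. Squaring the likelihood ratio and using rotation invariance gives

$$1+\chi^2=\frac{b_{d-N}}{b_{n-N}}\,\mathbb EZ\le\sqrt\delta\,(1+O(1/d))\,\mathbb EZ. \tag{10}$$

It suffices to prove that $\mathbb EZ\le\delta^{-1/2}(1+O(n^{-0.35}))$.

*Preliminary estimates.* We have $\mathbb Ee^{\lambda a_1}=e^{\lambda^2/2}(1+H(\lambda))$, where $H=f*\varphi$. The function $H$ is even, $H(0)=0$, and $|H^{(j)}|\le\epsilon\sqrt{j!}$. The variance of $a_1$ is $\varsigma^2=1+H''(0)$. Taylor's theorem gives

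$$\log\mathbb Ee^{\lambda a_1}\le\min\{(1+2\epsilon)\lambda^2/2,\ \varsigma^2\lambda^2/2+\lambda^4\}. \tag{11}$$

Integrating the first bound against a Gaussian vector in $U$ gives $\mathbb Ee^{\|a-Pa\|^2/8}\le2^N$. Together with Bernstein's inequality for $\|a\|^2$, this yields

$$\Pr\{\|Pa\|^2\le(1-\kappa)\varsigma^2n\}\le Ce^{-c\kappa^2n},\qquad n^{-0.45}\le\kappa\le1. \tag{12}$$

*Large overlaps.* Let $r_1=n^{-0.45}$. We claim that

$$\Pr\{|\rho|\ge r\}\le C(1-r^2)^{(n-d/2)/2},\qquad r_1\le r<1. \tag{13}$$

First let $r\le c'\delta$, where $c'$ is a small absolute constant. Use (12) with $\kappa$ a constant multiple of $r$, chosen so that its right side is at most $Ce^{-r^2n}$. The first bound in (11) then gives

$$\Pr\{|\rho|\ge r\}\le Ce^{-r^2n}+2e^{-r^2n(1-\kappa-4\epsilon)/2}\le Ce^{-r^2n(1-\delta/4)/2}.$$

This implies (13), because $r^2\le\delta/4$ and $\log(1-r^2)\ge-r^2(1+r^2)$.

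For $r>c'\delta$, compare $a$ with a standard Gaussian vector and use the spherical cap bound:

$$\Pr\{|\rho|\ge r\}\le e^{\epsilon n}(1-r^2)^{(n-N-1)/2}\le e^{\epsilon n-r^2d/8}(1-r^2)^{(n-d/2)/2}.$$

The exponential factor is at most one when $\epsilon\le c'^2\delta^3/8$. This proves (13).

Thus $Z$ has a power tail with exponent $(n-d/2)/(n-d)\ge1+\delta/2$. Integrating it gives

$$\mathbb E[Z;\,|\rho|\ge r_1]\le(C/\delta)(1-r_1^2)^{d/4}\le(C/\delta)e^{-n^{0.05}/4}.$$

*Small overlaps.* When $|\rho|<r_1$ we have $Z\le e^{n^{0.1}}$. We may therefore discard events of probability $Ce^{-cn^{0.2}}$. By the preliminary estimates, we may assume that

$$\|Pa\|^2,\ \|Pa'\|^2\ge(1-n^{-0.4})\varsigma^2n,\qquad \|a\|^2\le2n,\qquad \|Pa'\|_\infty\le2n^{0.1}.$$

Then $\sum_i\theta_i^4=O(n^{-0.8})$. The variable $X=\langle a,\theta\rangle/\varsigma$ satisfies $|X|\le T:=2n^{0.05}$, and $Z\le e^{\omega X^2/2}$ with $\omega=1-\delta+3n^{-0.4}<1$.

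For an independent standard normal $G$ and $|X|\le T$,

$$(1-2e^{-T^2/2})\,e^{\omega X^2/2}\le\mathbb E_G\big[e^{\sqrt\omega GX};\,|G|\le2T\big].$$

Fix $a'$ satisfying the above conditions and average over $a$. The second bound in (11) shows that the contribution to $\mathbb EZ$ is at most

$$(1+O(n^{-0.6}))\,\mathbb Ee^{\omega G^2/2}=(1+O(n^{-0.6}))(1-\omega)^{-1/2}=\delta^{-1/2}(1+O(n^{-0.35})).$$

Hence $\chi^2=O(n^{-0.35})$ by (10), and the total variation distance is at most $\sqrt{\chi^2}$. ∎

*Proof of Theorem IV.1.* Choose a large absolute constant $C_1\ge10$, and then $C_0$ large in terms of $C_1$. Set

$$\beta=\eta/6,\qquad \tau=\lceil C_1\sqrt\Lambda\rceil,\qquad \sigma_l=23\cdot2^l\tau\lceil\sqrt k\rceil,\qquad \varrho_l=\tau\sigma_l,\qquad L=\lceil\Lambda\rceil,$$

$$d=\big\lfloor\tfrac{C_0}{100}\big(k\Lambda^4(D+1)+N\big)\big\rfloor.$$

By (8), $100d\le n-m$. Write $\lfloor\cdot\rceil$ for coordinatewise rounding. Let $\psi_l$ be the law of $Y\mathbf 1\{|Y|\le\varrho_l\}$, where $Y$ is a rounded $\mathcal N(0,\sigma_l^2)$ variable.

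**The reduction.**

1. Draw independent pairs $(\mu_i,\ell_i)$ from Lemma B.1 for the laws $\pi_i$. Abort if $\sum_i4^{-\ell_i}>d$. Put $S=\{i:\ell_i\ge1\}$, $n'=|S|$ and $\Sigma=\mathrm{diag}(\sigma_{\ell_i-1}^2)_{i\in S}$. Note that $n'\ge n-d$.

2. Take one LWE sample $(\alpha_i,b_i)$ for each $i\in S$. Form $A\in\mathbb R^{S\times N}$ by drawing $A_{ij}$ from $(\alpha_{ij}+\mathbb Z)/\tau$, with probabilities proportional to $\varphi$.

3. Let $K\subset\mathbb R^S$ be the span of the columns of $A$ and of $d-N$ fresh standard Gaussian vectors. Call the first of these vectors $a_0$.

4. Put $\Theta^2=4\tau^2kn'/d$ and draw $B\sim\mathrm{Beta}(d/2,(n'-d)/2)$. Abort if $\Theta^2B<\tau^2k$. Otherwise put $\gamma=(\Theta^2B-\tau^2k)^{1/2}$.

5. Let $O$ have $m$ uniformly random orthonormal rows in $K^\perp$, which is possible since $m\le n'-d$. Set $\Phi_S=(GG^{\mathsf T}/n)^{1/2}O$ for a fresh $m\times n'$ standard Gaussian matrix $G$. Fill the other columns of $\Phi$ with independent $\mathcal N(0,1/n)$ entries.

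6. Draw independently
$$e'\sim\mathcal N(0,\beta^2I),\qquad u\sim\mathcal N(0,\Sigma-2\beta^2I-\Theta^2P_K),\qquad \zeta\sim\mathcal N(0,\eta^2I-2\beta^2\Phi_S\Phi_S^{\mathsf T}),$$
where $P_K$ is the projection onto $K$. Abort if either of the last two matrices is not positive semidefinite.

7. Let $r$ be the vector nearest to $u+e'$ such that $r+b+\gamma a_0\in\mathbb Z^S$. Run the decoder on $\Phi$ and $y=\Phi\mu+\Phi_S(r+e')+\zeta$, obtaining $\widehat x$.

8. Output $\lfloor\tau^{-1}A^\dagger(\widehat x_S-\mu_S-r-\gamma a_0)\rceil$, where $A^\dagger$ is the pseudoinverse.

The construction in Lemma B.1 is explicit, so these steps take $n^{O(1)}$ operations apart from the decoder.

**The hidden signal.** Let $e$ be the vector of LWE errors, so that $b\equiv\tau As+e\pmod1$. Define

$$h=\tau As+\gamma a_0\in K,\qquad v=u+e'+h+e.$$

The vector $r+h+e$ is integral and lies within $1/2$ of $v$ in each coordinate, so it equals $\lfloor v\rceil$ almost surely. Put $x_S=\mu_S+\lfloor v\rceil$, and $x_i=\mu_i$ for $i\notin S$. Since $\Phi_Sh=0$,

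$$y=\Phi x+\Phi_S(e'-e)+\zeta,\qquad x_S-\mu_S-r-\gamma a_0=\tau As+e. \tag{14}$$

Let $\mathcal F$ be the event that the reduction aborts or $\|\widehat x-x\|^2>n$.

By Poisson summation, the entries of $A$ are i.i.d. with density $(1+f)\varphi$, where

$$1+f(t)=\Big(1+2\sum_{j\ge1}e^{-2\pi^2j^2\tau^2}\cos(2\pi j\tau t)\Big)^{-1}.$$

Thus $f$ is even and $|f|\le\epsilon:=e^{-C_1^2\Lambda}$.

We compare three experiments, in each of which $b=\tau As+e\bmod1$. Under $\mathbb P$, the matrix $A$ has its actual law. Under $\mathbb P'$, its columns outside the support of $s$ are standard Gaussian. Under $\mathbb Q$, all its columns are standard Gaussian.

**Aborts under $\mathbb Q$.** Lemma B.1 and $n4^{-L}\le E_0\le D+1$ give

$$\mathbb E\sum_i4^{-\ell_i}\le3L(L+1)\varrho_0^2D+D+1\le d/6,$$

because $\varrho_0^2=O(C_1^4k\Lambda^2)$. By Chernoff's bound, Step 1 aborts with probability at most $2^{-d}$. Step 4 aborts only if $B<d/(4n')$, which has probability at most $2e^{-cd}$.

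Under $\mathbb Q$, $K$ is the column space of a standard Gaussian matrix. Since $\mathrm{tr}\,\Sigma^{-1}\le4d/\sigma_0^2$, inequality (3) with $t=\sqrt d$ gives

$$\Theta^2\|\Sigma^{-1/2}P_K\|^2\le\Theta^2\Big(\frac{4\sqrt d/\sigma_0}{\sqrt{n'}/2}\Big)^2=\frac{256\tau^2k}{\sigma_0^2}\le\frac12$$

except with probability $2e^{-d/2}$. Hence $\Theta^2P_K\preceq\Sigma/2\preceq\Sigma-2\beta^2I$.

Since $K$ is uniform, so is $O$. The polar decomposition then shows that $\Phi$ has i.i.d. $\mathcal N(0,1/n)$ entries, whatever the outcome of Step 1. In particular, $\|\Phi_S\|\le4$ except with probability $e^{-2n}$, and then the covariance of $\zeta$ is positive semidefinite.

The total abort probability is at most $Ce^{-cd}\le e^{-10E_0}$.

**The instance under $\mathbb Q$.** The vector $h$ is a combination of the Gaussian vectors spanning $K$, with coefficients of squared norm $\Theta^2B$. Its direction is uniform in $K$, and its squared length is $\Theta^2B$ times an independent $\chi^2_{n'}$ variable. The product $B\chi^2_{n'}$ has law $\chi^2_d$. So the law of $(K,h)$, restricted to the event that Step 4 does not abort, is dominated by the law in which $K$ is uniform and $h\sim\mathcal N(0,\Theta^2P_K)$.

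Under this dominating law, condition on Step 1 and on any $(K,\Phi)$ for which Step 6 does not abort. The vectors $e'+e$ and $e'-e$ are independent. Therefore

$$v\sim\mathcal N(0,\Sigma)\qquad\text{and}\qquad \Phi_S(e'-e)+\zeta\sim\mathcal N(0,\eta^2I)$$

are independent, and their laws do not depend on $(K,\Phi)$. By (14), on the event of no abort the generated instance is dominated by a genuine instance of Section III-A. Its signal has independent coordinates $\mu_i+\lfloor v_i\rceil$, with $v_i=0$ when $\ell_i=0$.

In this genuine instance, replace by zero each $\lfloor v_i\rceil$ that exceeds $\varrho_{\ell_i-1}$ in magnitude. By Lemma B.1, the result is a vector $x^\circ\sim\pi_1\otimes\dots\otimes\pi_n$. More than $p$ coordinates change with probability at most

$$\big(2e\,n\,e^{-\tau^2/2}/(p+1)\big)^{p+1}\le e^{-10E_0}.$$

The signal that equals $x^\circ$ on this event and $x$ otherwise is $p$-admissible. Hence (5) gives

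$$\mathbb Q(\mathcal F)\le e^{-E}+2e^{-10E_0}\le1.001\,e^{-E_0}.$$

**From $\mathbb Q$ to $\mathbb P'$.** The support of $s$ has at most $k$ elements, so

$$\mathbb E_{\mathbb Q}(d\mathbb P'/d\mathbb Q)^2\le(1+\epsilon^2)^{kn}\le e^{E_0/100}.$$

Since $E_0\ge1$, the Cauchy–Schwarz inequality gives $\mathbb P'(\mathcal F)\le(1.001e^{-0.99})^{1/2}<0.62$.

**From $\mathbb P'$ to $\mathbb P$.** If $E_0<n^{0.95}$, then $\epsilon\le n^{-5}$, and the two laws of $A$ are within $nN\epsilon=o(1)$ in total variation.

Otherwise $d\ge E_0\ge n^{0.95}$. Also $d/n'\ge e^{-\Lambda}$, so $\epsilon\le c(d/n')^3$ for large $C_1$. The columns outside the support of $s$ affect $\mathcal F$ only through $K$. Replace them one at a time. At each replacement, condition on Step 1, on $a_0$ and on the other $N-1$ columns of $A$. Apply Lemma B.2 in $\mathbb R^S$, with $U$ the span of these $N$ vectors. The probability of $\mathcal F$ changes in total by $O(Nn^{-0.17})=o(1)$.

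In both cases, $\mathbb P(\mathcal F)\le0.62+o(1)$.

**Recovering the secret.** Under $\mathbb P$, the entries of $A$ are centered, with variance $\varsigma^2\ge0.9$ and bounded fourth moment. Hence $\mathbb E\|A^{\mathsf T}A/n'-\varsigma^2I\|_F^2=O(N^2/n)$. With probability $1-o(1)$, therefore, $\sigma_{\min}(A)\ge\sqrt n/2$ and $\|e\|\le\sqrt n$.

If these hold and $\mathcal F$ does not, then by (14) the vector rounded in Step 8 is within $4/\tau<1/2$ of $s$. The reduction thus outputs $s$ with probability at least $0.38-o(1)\ge1/3$. ∎

## Appendix C: Proofs of the Corollaries and Proposition IV.5

*Proof of Corollary IV.2.* For (a), given $N$, take $n=\lceil N^{\max\{10,4/\varepsilon\}}\rceil$. For $k\le N^3$ we have $k\le n^{3\varepsilon/4}$ and $\Lambda=O(\log n)$, so (8) holds for large $n$. Theorem IV.1 then contradicts Assumption II.1.

For (b), take $n=N^{10}$. The reduction and the decoder together run in time $O(N^{C'})$, where $C'$ depends only on $C$. Choose $k$ from Assumption II.2 for $C'$. With $D=\Delta n$ we have $E_0=\varepsilon n$ and $\Lambda\le\log(ek)\log(e/\varepsilon)$. So (8) holds for large $n$ with $\lambda=2C_0k\log^4(ek)$, a contradiction. ∎

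*Proof of Corollary IV.3.* Log-concavity gives

$$\pi(z+1)-2\pi(z)+\pi(z-1)\le\big(\sqrt{\pi(z+1)}-\sqrt{\pi(z-1)}\big)^2.$$

The second differences sum to zero, so $D(\pi)$ is twice the sum of their positive parts. Therefore

$$D(\pi)\le8\sum_z\big(\sqrt{\pi(z+1)}-\sqrt{\pi(z)}\big)^2\le8I(\pi).$$

Apply Corollary IV.2(a) with $\varepsilon/2$ in place of $\varepsilon$, and Corollary IV.2(b) with $\Delta=8I(\pi)$ and $\varepsilon=cI(\pi)$. ∎

*Proof of Corollary IV.4.* With equal weights, $c_i\ge1/(J+1)$ at covered coordinates, and $a_i^2+c_i^2\le1$ everywhere. Thus $\Gamma\ge n/(4(J+1)^2)$, and Proposition III.1 gives (a).

Let $t=\lfloor J/2\rfloor+1$ and $\pi(z)=(t-|z|)_+/t^2$. This law has at most $J+1$ support points, one of which is zero, and $D(\pi)=4/t^2\le16/J^2$. A universal decoder is a decoder for the model $\pi_i=\pi$. Parts (b) and (c) follow from Corollary IV.2. ∎

*Proof of Proposition IV.5.* Let $\widehat x$ minimize $\|\Phi v-y\|$ over all $v$ with at most $p$ uncovered coordinates. For fixed $x$, the differences $v-x$ lie in a union of at most $(2J+2)^n$ subspaces of dimension at most $p+1\le m/2$.

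Put $t=\frac m{100n}(2e(J+1))^{-2n/m}$. The unit sphere of each subspace has a $(t/4)$-net of size at most $(9/t)^{m/2}$. For a fixed unit vector $u$, $\Pr\{\|\Phi u\|\le2t\}\le(4et^2n/m)^{m/2}$. So every net point satisfies $\|\Phi u\|>2t$, except with probability

$$(2J+2)^n(36e\,tn/m)^{m/2}\le e^{-n}.$$

Except with probability $2e^{-2n}$, we also have $\|\Phi\|\le4$ and $\|\xi\|\le3\sqrt n$. Then

$$t\|\widehat x-x\|\le\|\Phi(\widehat x-x)\|\le6\eta\sqrt n\le t\sqrt n.$$

The total failure probability is at most $e^{-n/2}$. ∎
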